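# Exponentially Small Convergence Exponents for Iterative Half Thresholding in Affine Matrix Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Peng, Li, Jia and Wen proposed the $TL_\alpha^\epsilon$ iterative half thresholding (TLIHT) algorithm for regularized affine matrix rank minimization. For $\alpha=1/2$ it is singular value half thresholding. Their convergence theorem gives no rate, and we determine how far it can be improved. Fix $0\le\alpha\le1/2$, $\epsilon>0$, the regularization parameter, and a step size below $\|\mathcal A\|_2^{-2}$. First, we prove that on $m\times n$ matrices with $m\le n$ every sequence of iterates converges, with error $O(k^{-2^{-32rn}})$ if the limit has rank $r$. Second, for $n\times n$ matrices and $1\le r\le n/4$, we construct instances where the error has exact order $k^{-\kappa}$, with $\kappa\le2^{-rn/8}$, from an open set of starting points. In these instances the linear map is arbitrarily close to an isometry, and the limit is an isolated global minimizer of the function that the algorithm decreases. In this range the worst-case exponent is therefore $2^{-\Theta(rn)}$. For $1/2<\alpha<1$ the algorithm can cycle.

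**Index Terms.** Affine matrix rank minimization, half thresholding, convergence rate, lower bound, Łojasiewicz exponent.

## I. Introduction

Affine matrix rank minimization asks for a matrix of least rank with $\mathcal A(X)=b$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ is linear and $m\le n$. Cui et al. [1] replaced it by

$$
(\mathrm{RTLAMRM})\qquad \min_X\ C_\lambda(X)=\|\mathcal A(X)-b\|_2^2+\lambda\sum_{i=1}^m w(\sigma_i(X))\sqrt{\sigma_i(X)},
$$

where $w(t)=(t+\epsilon)^{\alpha-1/2}$, $0\le\alpha<1$ and $\epsilon,\lambda>0$. Their TLIHT algorithm takes a gradient step and then applies half thresholding [2] to the singular values, with the weights $w$ frozen at the previous iterate. For fixed parameters and step size $\mu<\|\mathcal A\|_2^{-2}$, Theorem 3 of [1] asserts that the steps tend to zero and that accumulation points are stationary.

The vector case suggests that a linear rate could be added to this theorem. Half thresholding is eventually linearly convergent under suitable conditions [3]. In fact, every local minimizer of $\ell_p$-regularized least squares with $0<p<1$ has quadratic growth, and proximal gradient sequences that converge to one do so linearly [4]. For matrices, Schatten-$p$ methods have been analyzed through the Kurdyka–Łojasiewicz (KL) inequality [5], and the KL exponent $1/2$ has been proved for a factorized model under additional assumptions [6]. KL exponents of matrix factorization problems are computed in [7], [8].

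We show that the worst-case rate for matrices is very far from linear. Throughout, $\lambda$ and $\epsilon$ are fixed; the adaptive rules of [1] are not considered. For $0\le\alpha\le1/2$ and $0<\mu<\|\mathcal A\|_2^{-2}$ we prove two results.

1. Every TLIHT sequence converges. If its limit $\bar X$ has rank $r$, then $\|X^k-\bar X\|_F=O(k^{-2^{-32rn}})$ (Theorem 1).
2. Let $r\ge1$ and $m=n\ge3r+1$. There are nearly isometric maps $\mathcal A$, data $b$ and an open set of starting points for which the limit has rank $r$ and
$$
\|X^k-\bar X\|_F\asymp k^{-1/(2^{L+1}-2)},\qquad L=r\left\lfloor\frac{n-3r+1}{2}\right\rfloor
$$
(Theorem 2).

To our knowledge, the lower bound is new even for $\alpha=1/2$, that is, for Schatten-$1/2$ regularization. The analysis also corrects [1, Theorem 3]. For $\alpha<1/2$ the algorithm decreases a function different from $C_\lambda$, and a nonzero limit is never stationary for $C_\lambda$. For $\alpha>1/2$ the steps need not tend to zero.

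The closest earlier bounds concern other classes of functions. For general polynomials, D'Acunto and Kurdyka [9] bounded the Łojasiewicz exponent, and systems such as $x_{l+1}=x_l^2$ show that exponential dependence on the dimension is necessary [10]. Sturm [11] used this repeated squaring for linear matrix inequalities, where it has depth of order $n$. We use the same device and fit order $rn$ squarings into one matrix of rank $r$, in such a way that the spectral penalty cancels exactly. The indexing is modelled on Strassen's degeneration of matrix multiplication to independent scalar products [12]. The upper bound combines the usual KL argument [13] with Gabrielov's multiplicity estimate [14].

Section II collects the tools. Section III proves the upper bound, Section IV constructs the slow instances, and Section V concludes.

## II. Notation and Preliminary Results

### A. Notation

Singular values are listed in nonincreasing order, and $\|X\|_*$ is their sum. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the instance and on the sequence of iterates, but not on $k$.

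For $\beta>0$ and $y\ge0$, the half thresholding value $h_\beta(y)$ minimizes $(x-y)^2+\beta\sqrt x$ over $x\ge0$. By [2], it is $0$ when $y\le\frac32(\beta/2)^{2/3}$. Otherwise it is the number $x$ with

$$
x+\frac{\beta}{4\sqrt x}=y,\qquad x>(\beta/2)^{2/3}. \tag{1}
$$

Thus $h_\beta(y)$ is nondecreasing in $y$ and nonincreasing in $\beta$.

One TLIHT step [1, (43)] sends $Z$ to $Z^+$ as follows. Take any singular value decomposition

$$
B_\mu(Z):=Z+\mu\mathcal A^*(b-\mathcal A(Z))=\sum_{i=1}^m y_iu_iv_i^\top ,
$$

and put

$$
Z^+=\sum_{i=1}^m h_{\lambda\mu w(\sigma_i(Z))}(y_i)\,u_iv_i^\top . \tag{2}
$$

A TLIHT sequence satisfies $X^{k+1}=(X^k)^+$. We write $f(X)=\|\mathcal A(X)-b\|_2^2$ and define

$$
\psi(t)=\int_0^t\frac{w(u)}{2\sqrt u}\,du,\qquad F(X)=f(X)+\lambda\sum_{i=1}^m\psi(\sigma_i(X)). \tag{3}
$$

For $\alpha=1/2$ we have $\psi(t)=\sqrt t$ and $F=C_\lambda$. For $\alpha=0$ we have $\psi(t)=\operatorname{arsinh}\sqrt{t/\epsilon}$.

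### B. Preliminary results

The first lemma adapts the standard majorization argument for reweighted methods [15]. The use of ordered weights follows [16].

**Lemma 1.** *Let $0\le\alpha\le1/2$ and $c_0:=\mu^{-1}-\|\mathcal A\|_2^2>0$. With $z_i=\sigma_i(Z)$, define*

$$
\begin{aligned}
S(X,Z)={}&f(X)+\mu^{-1}\|X-Z\|_F^2-\|\mathcal A(X-Z)\|_2^2\\
&+\lambda\sum_i\Big[\psi(z_i)+w(z_i)\big(\sqrt{\sigma_i(X)}-\sqrt{z_i}\big)\Big].
\end{aligned}
$$

*Then $F(Z^+)\le S(X,Z)$ for every $X$, and*

$$
F(Z^+)+c_0\|Z^+-Z\|_F^2\le F(Z). \tag{4}
$$

*Moreover, the coefficients in (2) are nonincreasing in $i$.*

*Proof.* The function $v\mapsto\psi(v^2)$ has the nonincreasing derivative $w(v^2)$ on $[0,\infty)$, so it is concave. Hence

$$
S(X,Z)\ge F(X)+c_0\|X-Z\|_F^2,\qquad S(Z,Z)=F(Z).
$$

It therefore suffices to show that $Z^+$ minimizes $S(\cdot,Z)$. Up to an additive constant, $\mu S(X,Z)$ is the left side of

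$$
\|X-B_\mu(Z)\|_F^2+\lambda\mu\sum_iw(z_i)\sqrt{\sigma_i(X)}
\ \ge\ \sum_i\Big[(\sigma_i(X)-y_i)^2+\lambda\mu w(z_i)\sqrt{\sigma_i(X)}\Big],
$$

which holds by von Neumann's trace inequality. The coefficients in (2) minimize the terms on the right separately. They are nonincreasing because $y_i$ is nonincreasing and $w(z_i)$ is nondecreasing in $i$. So they are the ordered singular values of $Z^+$, and equality holds at $X=Z^+$. ∎

**Lemma 2.** *Let $e_k\ge0$ be nonincreasing and let $a>0$. If $e_{k+1}^{1+a}\le C(e_k-e_{k+1})$ for all large $k$, then $e_k=O(k^{-1/a})$.*

*Proof.* Discard the initial terms for which the inequality fails. Consecutive terms in $(u,2u]$ differ by at least $u^{1+a}/C$, so this interval contains at most $1+Cu^{-a}$ terms. Summing over dyadic intervals shows that $O(u^{-a})$ terms exceed $u$ as $u\to0$. ∎

**Lemma 3** (Gabrielov [14]; see also [17, Section 4]). *Let $p_1,\dots,p_\ell$ be holomorphic near $\xi_0\in\mathbb C^\nu$. Suppose that every first partial derivative of $p_i$ is a polynomial of degree at most $D_1$ in $\xi,p_1,\dots,p_i$. Consider $\nu$ equations that are polynomial of degree at most $D_2$ in $\xi,p_1,\dots,p_\ell$, with coefficients holomorphic in a parameter $\zeta$ near $0$. For small $\zeta\ne0$, the number of isolated solutions that tend to $\xi_0$ as $\zeta\to0$ is at most*

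$$
2^{\ell(\ell-1)/2}D_2^{\,\nu}\big(\min\{\nu,\ell\}D_1+\nu(D_2-1)+1\big)^\ell .
$$

The next lemma turns such a count into a gradient inequality, also at critical points that are not isolated. It uses the normalized blow-up as in [18]. Bounding orders along its divisors by an intersection number is an idea found in [19].

**Lemma 4.** *Let $g$ be holomorphic on an open set $\Omega\subset\mathbb C^\nu$, $\nu\ge2$, and let $M\ge1$ be an integer. Suppose that, for every $\xi_0\in\Omega$ and every affine map $\Phi:\mathbb C^\nu\to\mathbb C^\nu$, at most $M$ isolated solutions of $\nabla g=\zeta\Phi$ tend to $\xi_0$ as $\zeta\to0$. Then, near every critical point $\bar\xi$,*

$$
|g(\xi)-g(\bar\xi)|^{M}\le C\|\nabla g(\xi)\|^{M+1}.
$$

*Proof.* We may assume that $g(\bar\xi)=0$ and that $g$ is not constant near $\bar\xi$. Shrink $\Omega$ so that it is connected and $g$ vanishes on its critical set $K$.

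Let $Y$ be the normalization of the closure, in $\Omega\times\mathbb P^{\nu-1}$, of the graph of $\xi\mapsto[\nabla g(\xi)]$ over $\Omega\setminus K$. The projection $\pi:Y\to\Omega$ is proper and onto, and it is biholomorphic over $\Omega\setminus K$. Locally on $Y$,

$$
\nabla g\circ\pi=\vartheta\,\omega,
$$

where $\vartheta$ is a holomorphic function and $\omega$ is a nowhere vanishing holomorphic vector. The map $(\pi,[\omega])$ is the normalization map, so it is finite.

Let $H$ be an irreducible component of the hypersurface $\pi^{-1}(K)$. A normal space is smooth in codimension one. So at a generic point $o\in H$ there are coordinates $(t,z)\in\mathbb C\times\mathbb C^{\nu-1}$ in which $H=\{t=0\}$ and, after rescaling $\omega$, $\vartheta=t^j$. By finiteness, we may also take $(d\pi,d[\omega])$ to be injective on $T_oH$.

We claim that $j\le M$. Choose an affine map $\Phi$ with $\Phi(\pi(o))=\omega(o)$. The differential of $[\Phi]$ at $\pi(o)$ can be prescribed arbitrarily. Since $d[\omega]$ is injective on $T_oH\cap\ker d\pi$, we can arrange that

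$$
d[\omega]-d[\Phi]\,d\pi:\ T_oH\longrightarrow T_{[\omega(o)]}\mathbb P^{\nu-1}
$$

is bijective. By the implicit function theorem, the equation $[\omega]=[\Phi\circ\pi]$ then defines a curve $z=z(t)$. On this curve $\omega=u(t)\,\Phi\circ\pi$ with $u(0)=1$.

For $\zeta\ne0$, the equation $\nabla g=\zeta\Phi$ is therefore equivalent near $o$ to

$$
z=z(t),\qquad t^ju(t)=\zeta .
$$

For small $\zeta$ this has $j$ distinct solutions, all with $t\neq0$. Their images under $\pi$ are distinct isolated solutions tending to $\pi(o)$. Hence $j\le M$.

The function $g\circ\pi$ vanishes on $H$, and by the chain rule its $t$-derivative is divisible by $t^j$. So it vanishes to order at least $j+1$ along $H$. Since $M(j+1)\ge(M+1)j$, the quotient $(g\circ\pi)^M/\vartheta^{M+1}$ has no pole along any such $H$. By normality it is holomorphic. Covering the compact fiber $\pi^{-1}(\bar\xi)$ by finitely many neighborhoods and using properness gives the inequality. ∎

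## III. Convergence Rate of the TLIHT Algorithm

In this section we prove a rate that requires no assumption on $\mathcal A$ or $b$.

**Theorem 1.** *Let $m\le n$, $0\le\alpha\le1/2$, $\epsilon,\lambda>0$ and $0<\mu<\|\mathcal A\|_2^{-2}$. Every TLIHT sequence converges to a matrix $\bar X$. If $r=\operatorname{rank}\bar X$, then $\operatorname{rank}X^k=r$ for all large $k$, and*

$$
\|X^k-\bar X\|_F=O\big(k^{-2^{-32rn}}\big).
$$

*Proof.* Since $\psi(t)\to\infty$ as $t\to\infty$, inequality (4) shows that the sequence is bounded. It also shows that $F(X^k)$ decreases to a limit $F_\infty$ and that $\Delta_k:=\|X^{k+1}-X^k\|_F\to0$.

By (1) and boundedness, the nonzero singular values of $X^k$, $k\ge1$, are bounded away from zero. Hence the rank is eventually a constant $r$, and every accumulation point has rank $r$. If $r=0$ we are done, so let $r\ge1$.

*Step 1: an analytic lift.* Take variables $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{n\times r}$, $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_r)$ and symmetric $r\times r$ matrices $\Lambda_1,\Lambda_2$. Put

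$$
g=f(U\Sigma V^\top)+\lambda\sum_{i=1}^r\psi(\sigma_i)+\tfrac12\langle\Lambda_1,U^\top U-I\rangle+\tfrac12\langle\Lambda_2,V^\top V-I\rangle .
$$

This function has $\nu=r(m+n+r+2)\le5rn$ variables and extends holomorphically to the domain where all $\operatorname{Re}\sigma_i>0$. For each $i$, the functions

$$
p_1=\sigma_i^{-1/2},\qquad p_2=(\sigma_i+\epsilon)^{-1},\qquad p_3=w(\sigma_i)
$$

satisfy $p_1'=-p_1^3/2$, $p_2'=-p_2^2$ and $p_3'=(\alpha-\frac12)p_2p_3$. Also $\psi'(\sigma_i)=p_1p_3/2$.

Thus Lemma 3 applies to $\nabla g=\zeta\Phi$ with $\ell=3r$, $D_1=3$ and $D_2=5$. Since $30n^2\le32^n$, its bound is at most

$$
2^{9r^2/2}\,5^{5rn}\,(30n^2)^{3r}\le M:=2^{32rn}.
$$

So Lemma 4 holds for $g$ with this $M$.

*Step 2: the gradient at the iterates.* For large $k$, let $X^{k+1}=U\Sigma V^\top$ be the thin decomposition given by (2). Set $\Lambda_1=\Lambda_2=\lambda\psi'(\Sigma)\Sigma$, and call the resulting point $\xi^{k+1}$. Then $g(\xi^{k+1})=F(X^{k+1})$, and these points lie in a compact subset of the domain of $g$.

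Since $B_\mu(X^k)=X^k-\frac\mu2\nabla f(X^k)$, equation (1) gives

$$
\nabla f(X^k)V+\lambda U\operatorname{Diag}\Big(\frac{w(\sigma_i(X^k))}{2\sqrt{\sigma_i}}\Big)=\frac2\mu(X^k-X^{k+1})V .
$$

By Lemma 1, $\sigma_i=\sigma_i(X^{k+1})$, so $|\sigma_i-\sigma_i(X^k)|\le\Delta_k$. It follows that

$$
R_1:=\nabla f(X^{k+1})V+\lambda U\psi'(\Sigma)=O(\Delta_k).
$$

In the same way, $R_2:=\nabla f(X^{k+1})^\top U+\lambda V\psi'(\Sigma)=O(\Delta_k)$. At $\xi^{k+1}$,

$$
\partial_Ug=R_1\Sigma,\quad \partial_Vg=R_2\Sigma,\quad \partial_{\sigma_i}g=(U^\top R_1)_{ii},\quad \partial_{\Lambda_1}g=\partial_{\Lambda_2}g=0 .
$$

Therefore $\|\nabla g(\xi^{k+1})\|\le C\Delta_k$.

*Step 3: the rate.* Every accumulation point of $(\xi^k)$ is a critical point of $g$ with value $F_\infty$. Cover the compact set of these points by finitely many neighborhoods from Lemma 4. With $e_k=F(X^k)-F_\infty$, we obtain for large $k$

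$$
e_{k+1}^{2M/(M+1)}\le C\Delta_k^2\le C'(e_k-e_{k+1}).
$$

Lemma 2 gives $e_k=O(k^{-(M+1)/(M-1)})$. By (4) and the Cauchy–Schwarz inequality,

$$
\sum_{j=k}^{2k-1}\Delta_j\le\sqrt{ke_k/c_0}=O(k^{-1/(M-1)}).
$$

Summing this estimate at $k,2k,4k,\dots$ proves both convergence and the rate. ∎

**Remark 1.** At an accumulation point of $(\xi^k)$ we have $u_i^\top\nabla f(\bar X)v_i=-\lambda\psi'(\sigma_i)$. Consequently

$$
\frac{d}{d\theta}C_\lambda(\theta\bar X)\Big|_{\theta=1}=\lambda\sum_{i=1}^r\sigma_i^{3/2}w'(\sigma_i).
$$

This is negative when $\alpha<1/2$ and $\bar X\ne0$. Such a limit is not stationary for (RTLAMRM).

**Remark 2.** Theorem 1 fails for every $\alpha\in(1/2,1)$. Take $m=n=1$, $\mathcal A(X)=X$, $0<\mu<1$ and $X^0=0$. Put $\eta=(\lambda\mu w(0)/2)^{2/3}$ and $b=2\eta/\mu$. By (1), $\eta<X^1<2\eta$, so $0<B_\mu(X^1)<4\eta$. The next threshold is at least

$$
\tfrac32\eta\,(1+\eta/\epsilon)^{(2\alpha-1)/3},
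$$

which exceeds $4\eta$ for large $\lambda$. Then $X^2=0$, and the sequence has period two.

## IV. A Lower Bound for Nearly Isometric Linear Maps

In this section $m=n\ge3r+1$, $r\ge1$ and $0\le\alpha\le1/2$. We put

$$
J=\left\lfloor\frac{n-3r+1}{2}\right\rfloor,\qquad L=rJ,\qquad N=2^L .
$$

Let $\mathcal M$ be the manifold of $n\times n$ matrices of rank $r$, and let $\mathcal G\subset\mathcal M$ be the manifold of orthogonal projectors of rank $r$.

We first choose a denoising problem that is minimized by a fixed multiple of every projector. We then add measurements that single out one projector locally, but detect motion along one curve only at order $N$.

### A. Construction of the instance

**Lemma 5.** *There are $\tau,s>0$ such that $q(x)=x^2-2\tau x+\lambda\psi(x)$ is nonnegative on $[0,\infty)$, is positive for small $x>0$, and satisfies $q(s)=0$ and $q''(s)>0$.*

*Proof.* The function $x+\lambda\psi(x)/x$ tends to infinity as $x\to0$ and as $x\to\infty$. Let $2\tau$ be its minimum, attained at $s$. Then $q\ge0$, $q$ is positive for small $x>0$, and $q(0)=q(s)=q'(s)=0$. By Rolle's theorem, $q'$ also vanishes somewhere in $(0,s)$.

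The function $\psi'(x)=\frac12x^{-1/2}w(x)$ is strictly convex, because both factors are positive, nonincreasing and convex, and the first is strictly convex. So $q'$ is strictly convex, and its derivative at the larger of its two zeros is positive. ∎

**Lemma 6.** *There are $\bar P\in\mathcal G$, linear functionals $x_1$ and $T$ on $\mathbb R^{n\times n}$, and a linear map $\mathcal L:\mathbb R^{n\times n}\to\mathbb R^{r(n-r)-1}$ with the following properties.*

1. *The map $P\mapsto(x_1(P),\mathcal L(P-\bar P))$ is an analytic chart of $\mathcal G$ centered at $\bar P$.*
2. *The projector $P(t)$ with coordinates $(t,0)$ satisfies $T(P(t))=t^N(1+O(t))$.*

*Proof. Step 1: a chart.* Use blocks of sizes $r,r,n-2r$, and let

$$
\bar P=\frac12\begin{pmatrix}I&I&0\\ I&I&0\\0&0&0\end{pmatrix}.
$$

The tangent vectors to $\mathcal G$ at $\bar P$ are $\dot P=\frac12(HG^\top+GH^\top)$, where $G=(I;I;0)$ and $H=(K;-K;W)$ are block columns and $K,W$ are arbitrary. For these vectors,

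$$
\dot P_{11}=\tfrac12(K+K^\top),\quad \dot P_{21}-\dot P_{21}^\top=K^\top-K,\quad 2\dot P_{31}=W,\quad \dot P_{33}=0 .
$$

Hence the symmetric matrix $P_{11}-\frac12I$, the skew-symmetric matrix $P_{21}-P_{21}^\top$ and the matrix $2P_{31}$ form a chart at $\bar P$. The projector with coordinates $(0,0,W)$ is

$$
P_W=\frac12\begin{pmatrix}I\\ (I-W^\top W)^{1/2}\\ W\end{pmatrix}\begin{pmatrix}I\\ (I-W^\top W)^{1/2}\\ W\end{pmatrix}^{\!\top}.
$$

In particular, $2(P_W)_{33}=WW^\top$ exactly.

*Step 2: a triangular family of quadratic forms.* Since $2J+r-1\le n-2r$, we can name distinct rows of $W$ as $u_1,\dots,u_J$ and $v_1,\dots,v_{J+r-1}$. Identify the pair $(i,a)$, where $1\le i\le J$ and $1\le a\le r$, with the index $l=(i-1)r+a$.

For $x\in\mathbb R^L$, let $W(x)$ have $x_{(i,a)}$ in position $a$ of both $u_i$ and $v_{i+a-1}$, and zeros elsewhere. For $l=(i,a)$ define

$$
Q_l(x)=\langle u_i,v_{i+a-1}\rangle=\sum_{a'=1}^r x_{(i,a')}\,x_{(i+a-a',\,a')},
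$$

where variables with indices out of range are zero. The term with $a'=a$ is $x_l^2$. If $a'>a$, the first factor has index greater than $l$. If $a'<a$, the second factor does. With $\rho_l=\max_{j>l}|x_j|$ and $\rho_L=0$, we get

$$
|Q_l(x)-x_l^2|\le r\|x\|_\infty\,\rho_l . \tag{5}
$$

*Step 3: the linear map.* For any matrix $X$, write $2X_{31}=W(x(X))+W^\perp(X)$, where the second term is orthogonal to the range of $W(\cdot)$. This defines the functionals $x_l(X)$. For $l=(i,a)$, let $T_l(X)$ be the entry of $2X_{33}$ whose row corresponds to $u_i$ and whose column corresponds to $v_{i+a-1}$. Put $T=T_L$ and

$$
\mathcal L(X)=\Big(X_{11}+X_{11}^\top,\ \ X_{21}-X_{21}^\top,\ \ W^\perp(X),\ \ \big(x_{l+1}(X)-T_l(X)\big)_{l<L}\Big).
$$

On $\mathcal G$, each $T_l$ vanishes at $\bar P$ together with its differential. Property 1 therefore follows from Step 1.

On the curve $P(t)$ we have $P=P_{W(x)}$ and $T_l(P)=Q_l(x)$, so

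$$
x_1=t,\qquad x_{l+1}=Q_l(x)\quad(l<L).
$$

Thus $x_l=O(t^2)$ for $l\ge2$, and $\|x\|_\infty=|t|$ for small $t$. For $l\le j<L$, inequality (5) gives

$$
|x_{j+1}|\le x_j^2+r|t|\rho_l\le x_l^2+(r+1)|t|\rho_l .
$$

Hence $\rho_l\le2x_l^2$ for small $t$. By (5) again, $Q_l(x)=x_l^2(1+O(t))$. Induction on $l$ yields $Q_L(x)=t^{2^L}(1+O(t))$. ∎

Given $\delta\in(0,1)$, put $\bar X=s\bar P$ and

$$
\mathcal A(X)=\big(\operatorname{vec}X,\ \eta\mathcal L(X),\ \eta T(X)\big),\qquad b=\big(\operatorname{vec}(\tau I),\ \eta\mathcal L(\bar X),\ 0\big). \tag{6}
$$

Here $\eta>0$ is chosen so small that

$$
\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2\qquad\text{for all }X. \tag{7}
$$

In particular, the restricted isometry constants of all orders are at most $\delta$.

**Lemma 7.** *For the data (6), $\bar X$ is an isolated global minimizer of $F$. There are analytic coordinates $(t,z)$ on $\mathcal M$, centered at $\bar X$ and with $t$ scalar, in which*

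$$
E:=F-F(\bar X)=\|z\|_2^2+t^{2N}. \tag{8}
$$

*Proof.* Expanding $\|X-\tau I\|_F^2$ gives $F(X)-n\tau^2=E_1(X)+\eta^2T(X)^2$, where

$$
E_1(X)=\sum_{i=1}^nq(\sigma_i(X))+2\tau\big(\|X\|_*-\operatorname{tr}X\big)+\eta^2\|\mathcal L(X-\bar X)\|_2^2 .
$$

All these terms are nonnegative and vanish at $\bar X$. So $\bar X$ is a global minimizer and $E=E_1+\eta^2T^2$. Moreover, $E_1$ vanishes on the curve $\Gamma(t)=sP(t)$.

The functions $E$ and $E_1$ are analytic on $\mathcal M$ near $\bar X$. Indeed, there

$$
\sum_i\psi(\sigma_i(X))=\frac1{2\pi\mathrm i}\oint\psi(\sqrt\zeta)\operatorname{tr}(\zeta I-X^\top X)^{-1}d\zeta ,
$$

where the contour is a small circle around $s^2$.

Let $X=U\Sigma V^\top\in\mathcal M$ be near $\bar X$, and put $P=UU^\top$. We have $\|X\|_*-\operatorname{tr}X=\frac12\|(U-V)\Sigma^{1/2}\|_F^2$. Together with Lemma 5, this gives

$$
E_1(X)\ge c\big(\|\Sigma-sI\|_F^2+\|U-V\|_F^2\big)\ge c'\|X-sP\|_F^2 .
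$$

The last term of $E_1$ then gives $\|\mathcal L(P-\bar P)\|_2^2\le CE_1(X)$. By property 1 of Lemma 6, $\operatorname{dist}(X,\Gamma)^2\le CE_1(X)$.

Choose analytic coordinates $(t,z)$ on $\mathcal M$ in which $\Gamma(t)=(t,0)$. We have just shown that $E_1\ge c\|z\|_2^2$. Since $E_1$ is smooth, nonnegative and zero on $\Gamma$, also $E_1\le C\|z\|_2^2$. Property 2 gives $T=st^N(1+O(t))+O(\|z\|_2)$. Therefore

$$
E\asymp\|z\|_2^2+t^{2N}.
$$

In particular, the Hessian of $E$ in $z$ is positive definite at the origin. By the analytic Morse lemma with parameter $t$, a change of the $z$ coordinates gives $E=\|z\|_2^2+e(t)$. Here $e(t)$ is the local minimum of $E$ over $z$, so it is analytic and $e(t)\asymp t^{2N}$. An analytic change of $t$ now gives (8).

Finally, a zero of $E$ near $\bar X$ has rank $r$, because $q(x)>0$ for small $x>0$. By (8), it equals $\bar X$. ∎

Thus the Łojasiewicz gradient exponent of $F|_{\mathcal M}$ at $\bar X$ is exactly $1-2^{-L-1}$. The conclusion of Lemma 5 also holds for $\psi(x)=x^p$ with $0<p<1$, since $\psi(x)/x\to\infty$ at $0$ and $\psi'$ is strictly convex. So the normal form (8) occurs for every Schatten-$p$ penalty with $0<p<1$.

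### B. The exact rate

**Theorem 2.** *Let $0\le\alpha\le1/2$, $\epsilon,\lambda>0$, $0<\delta<1$, $r\ge1$ and $n\ge3r+1$. Let $\mathcal A$, $b$ and the rank-$r$ matrix $\bar X$ be as in (6), so that (7) holds. For every $0<\mu<\|\mathcal A\|_2^{-2}$ there is an open set $\mathcal U\subset\mathbb R^{n\times n}$, with $\bar X$ in its closure, such that every TLIHT sequence with $X^0\in\mathcal U$ satisfies*

$$
\|X^k-\bar X\|_F\asymp k^{-1/(2^{L+1}-2)}\qquad(k\to\infty).
$$

*Proof. Step 1: the iterates stay in the chart.* By (4),

$$
c_0\|Z^+-Z\|_F^2\le E(Z). \tag{9}
$$

So $Z^+\to\bar X$ as $Z\to\bar X$, whatever the rank of $Z$. By (1), the nonzero singular values of $Z^+$ stay bounded away from zero. Hence $Z^+\in\mathcal M$ for all $Z$ near $\bar X$.

Let $\mathcal N_\rho$ be the set of points in the chart (8) with $E<\rho$. These sets shrink to $\bar X$ as $\rho\to0$, and $E(Z^+)\le E(Z)$. Therefore the iteration maps $\mathcal N_\rho$ into itself for small $\rho$.

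*Step 2: the decrease in one step.* For $X,Z\in\mathcal M$ near $\bar X$, only the indices $i\le r$ contribute to the sum in $S$. Taylor's theorem gives $S(X,Z)\le F(X)+C\|X-Z\|_F^2$.

Let $Z=(t,z)$, and apply Lemma 1 with $X=(t-\theta t^{2N-1},(1-\theta)z)$, where $0<\theta<1$. By (8),

$$
E(Z^+)\le E(Z)-(\theta-C\theta^2)\big(\|z\|_2^2+t^{4N-2}\big).
$$

Fixing a small $\theta$, we obtain $\gamma\in(0,1)$, independent of small $\rho$, such that on $\mathcal N_\rho$

$$
E(Z^+)\le E(Z)-\gamma\big(\|z\|_2^2+t^{4N-2}\big). \tag{10}
$$

*Step 3: the upper estimate.* For a sequence in $\mathcal N_\rho$, write $X^k=(t_k,z_k)$ and $e_k=E(X^k)$. One of the two terms in (8) is at least $e_k/2$. So (10) gives

$$
e_k-e_{k+1}\ge\gamma(e_k/2)^{2-1/N}.
$$

By Lemma 2, $e_k=O(k^{-N/(N-1)})$. Hence

$$
\|X^k-\bar X\|_F\le Ce_k^{1/(2N)}=O(k^{-1/(2N-2)}).
$$

*Step 4: an invariant region.* We claim that, for small $\rho$, the condition

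$$
e_k<2t_k^{2N} \tag{11}
$$

passes from $k$ to $k+1$. Indeed, (8) and (10) give

$$
e_{k+1}\le(1-\gamma)e_k+\gamma t_k^{2N}\le(2-\gamma)t_k^{2N}.
$$

Also, (9) gives $|t_{k+1}-t_k|\le C|t_k|^N$. Since $N\ge2$ and $|t_k|\le\rho^{1/(2N)}$, we can fix $\rho$ so small that $|t_{k+1}|\ge|t_k|/2$ and $2t_{k+1}^{2N}>(2-\gamma)t_k^{2N}$. This proves the claim.

Let $Z_v$ be the point with coordinates $(v,0)$. For a small $v_0>0$, define the open set

$$
\mathcal U=\bigcup_{0<v<v_0}\Big\{X\in\mathbb R^{n\times n}:\ \|X-Z_v\|_F<v^N,\ \ E(X)<\tfrac32v^{2N}\Big\}.
$$

It contains each $Z_v$ with $0<v<v_0$, so $\bar X$ lies in its closure. If $X^0$ belongs to the set with index $v$, then Step 1 and (9) give $X^1\in\mathcal N_\rho$, $t_1=v+O(v^N)$ and $e_1<\frac32v^{2N}$. For small $v_0$, condition (11) therefore holds at $k=1$, and hence for all $k\ge1$.

*Step 5: the lower estimate.* We have $t_k\ne0$ and $t_k\to0$. For large $k$, let $j$ be the last index with $1\le j<k$ and $|t_j|\ge2|t_k|$. Then $|t_j|\le2|t_{j+1}|<4|t_k|$. By (4), the Cauchy–Schwarz inequality and (11),

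$$
|t_k|\le|t_j-t_k|\le C\sum_{i=j}^{k-1}\|X^{i+1}-X^i\|_F\le C'\sqrt{ke_j}\le C''\sqrt k\,|t_k|^N .
$$

Thus $\|X^k-\bar X\|_F\ge c|t_k|\ge c'k^{-1/(2N-2)}$. Since $2N-2=2^{L+1}-2$, the proof is complete. ∎

For fixed $\alpha,\epsilon,\lambda$, let $\kappa(n,r)$ be the supremum of all $\kappa$ with the following property: for all $\mathcal A$, $b$ and $0<\mu<\|\mathcal A\|_2^{-2}$, every TLIHT sequence in $\mathbb R^{n\times n}$ with a limit of rank $r$ has error $O(k^{-\kappa})$.

**Corollary 1.** *For $0\le\alpha\le1/2$, $\epsilon,\lambda>0$ and $1\le r\le n/4$,*

$$
2^{-32rn}\le\kappa(n,r)\le2^{-rn/8}.
$$

*For any fixed $\delta\in(0,1)$, the same bounds hold if only maps satisfying (7) are allowed.*

*Proof.* The first inequality is Theorem 1. For the second, note that $L\ge r(n-3r)/2\ge rn/8$ and $2^{L+1}-2\ge2^L$, and apply Theorem 2. ∎

For example, at the size of the images in [1], namely $n=256$ and $r=30$, Theorem 2 gives an instance with exponent below $2^{-2490}$.

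## V. Conclusion

With fixed parameters, $0\le\alpha\le1/2$ and $\mu<\|\mathcal A\|_2^{-2}$, the TLIHT algorithm always converges at least at a power rate. For $n\times n$ matrices and limits of rank $1\le r\le n/4$, the best exponent valid for all instances is $2^{-\Theta(rn)}$. Neither an arbitrarily small positive bound on the restricted isometry constants nor global optimality of the limit for $F$ improves this order.

The slow instances use specially chosen data and starting points, and their data are not exact measurements of a rank-$r$ matrix. They therefore do not rule out faster convergence for typical data, from $X^0=0$, or with adaptive parameters.
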